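# Offline RL without Propensities Is Doubly Exponential in the Horizon under Realizability and Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of offline RL from $N$ trajectories of an unknown Markov behavior policy, assuming only value realizability and single-policy coverage. The learner has a finite class of deterministic policies and a finite class containing their value functions, both of log-size $O(d)$. An optimal policy lies in the class and has concentrability at most $C\ge2$. With returns in $[0,1]$ and $N\ge Cd$, the minimax regret equals, up to universal constants,

$$\min\Big\{1,\;C^2(d/N)^{2^{2-H}}\Big\}\ \text{ for horizon }H\ge3,\qquad \Big(\frac{\log C}{\log(N/d)}\Big)^{\log_2(1/\gamma)}\ \text{ for discount }\gamma\in[\tfrac12,1).$$

The sample complexity is therefore bounded independently of the number of states, but it is doubly exponential in the horizon. Earlier lower bounds for trajectory data were singly exponential. Both rates are attained by **Pre**fix **T**esting (PRET), which labels each transition by whether its trajectory has so far followed the candidate policy. Labeling independent transitions with Monte-Carlo returns instead leaves constant worst-case regret at every sample size.

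## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from a fixed log of past behavior. In large state spaces, most methods fit a value function by bootstrapping. Their usual guarantees require the function class to be closed under Bellman backups. This is a much stronger demand than *realizability*, which asks only that the class contain the relevant value functions.

Logs usually consist of whole trajectories, and one may hope that this structure compensates for the weakness of bootstrapping. Heuristic Blending (HUBL; Geng et al., 2024) pursues this idea. It labels transitions with Monte-Carlo returns and shrinks the discount, without using the behavior policy's action probabilities, or *propensities*. Its finite-sample analysis assumes that the data cover one optimal policy, but it is tabular. This leaves open the question behind the method: with function approximation and no propensities, how much can trajectories buy?

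Jia et al. (2024) showed that exponentially many trajectories in the horizon can be necessary. Importance sampling has exponential cost too, so this may look like the final answer. However, importance sampling needs propensities.

In this work, we find the exact rate when they are missing. We assume a Markov behavior policy, finitely many deterministic candidate policies with realizable values, and concentrability $C\ge2$ for an optimal candidate. For horizon $H\ge3$ and classes of log-size $O(d)$, the number of trajectories necessary and sufficient for a small regret $\varepsilon$ is

$$d\,\big(\Theta(C^2)/\varepsilon\big)^{2^{H-2}}.$$

For example, with two candidate policies, $C=32$ and $H=10$, guaranteeing regret below $1/144$ takes more than $2^{256}$ trajectories. In discounted problems with $\gamma\ge1/2$, the regret decays as a power of $\log N$, and the discount sets that power.

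Both bounds have the same cause. Single-policy coverage allows a propensity to be as small as the probability that the target policy visits the state. One step of bootstrapping can therefore *square* the probability with which an error is visible in the data. We show that nothing worse happens along logged prefixes that agree with the target policy, and we construct instances in which the squaring occurs at every step.

The table compares four kinds of data in the episodic setting. Its first two rows already hold for $H=3$, $C=12$ and $\varepsilon<1/32$.

| Data | Samples needed for regret $\varepsilon$ |
|---|---|
| Independent transitions labeled with returns | unbounded (Proposition 4) |
| Trajectories from a mixture of two Markov policies | unbounded (Proposition 4) |
| Trajectories from one unknown Markov policy | $d\,(\Theta(C^2)/\varepsilon)^{2^{H-2}}$ (Theorem 1) |
| The same, with propensities | at most $d\,(HC/\varepsilon)^{O(H)}$ (Section 6) |

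## 2 Related Work

**Guarantees with additional structure.** Polynomial sample complexity under single-policy coverage is known for tabular problems (Rashidinejad et al., 2021), under Bellman completeness (Xie et al., 2021), and with realizable density ratios (Zhan et al., 2022). Xie and Jiang (2021) need only realizability, but under a stronger form of coverage. Trajectories suffice when all policies are covered and all their values are linear (Tkachuk et al., 2024; Zheng, 2026). We make none of these assumptions.

**Realizability alone.** Foster et al. (2022) confirmed a conjecture of Chen and Jiang (2019): with independent transitions, realizability and concentrability do not give a sample complexity independent of the number of states. The closest work to ours is that of Jia et al. (2024), who prove an exponential lower bound for policy evaluation from trajectories. Liu et al. (2026) prove a lower bound growing like $2^H$ for policy optimization from trajectories under $Q^*$-realizability, even with completeness.

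The upper bounds of Jia et al. (2024) and Li and Jiang (2026) depend on aggregated or learned coverage quantities, which can be far larger than $C$. To our knowledge, neither a doubly exponential lower bound nor a state-independent upper bound in terms of $C$ was known in our setting.

**Heuristics and smaller discounts.** Reducing the discount (Jiang et al., 2015; Hu et al., 2022) and compensating with a heuristic (Cheng et al., 2021; Geng et al., 2024) trades bias for an easier problem. Our lower bound applies to every such method whose heuristic is computed from the data.

**Origins of the techniques.** Hiding state types behind a random partition comes from Foster et al. (2022). They and Jia et al. (2024) also repeat such a construction over many stages. PRET combines pairwise comparison of value functions (Xie and Jiang, 2021), weighted residual tests (Zanette and Wainwright, 2022), pessimistic selection (Xie et al., 2021), and cutting a trajectory at its first off-policy action (Watkins, 1989; Precup et al., 2000). The squaring mechanism and the matching analysis are our contribution.

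## 3 Background

This section fixes the setting (Section 3.1) and the assumptions (Section 3.2).

### 3.1 Offline RL and Notation

An MDP has a finite, arbitrarily large state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution, and a joint law of the reward and next state for each state-action pair. We treat two settings.

- *Episodic.* States are partitioned into stages $1,\dots,H$, and $\gamma=1$. Rewards are nonnegative and sum to at most $1$ along every path. All functions of the state vanish after stage $H$.
- *Discounted.* Here $\gamma<1$, rewards lie in $[0,1-\gamma]$, and trajectories are infinite. We write $\theta=\log_2(1/\gamma)$.

A Markov policy $\pi$ maps states to action distributions. Its value functions $V^\pi$ and $Q^\pi$ lie in $[0,1]$. Let $J(\pi)=\mathbb E[V^\pi(s_1)]$, and let $\pi^*$ be an optimal policy. The *regret* of $\pi$ is $J(\pi^*)-J(\pi)$.

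Let $d_t^\pi$ be the law of $(s_t,a_t)$ under $\pi$. In the discounted setting, let $d^\pi=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}d_t^\pi$. The same symbols denote state marginals. The *concentrability* of $\pi$ under a behavior policy $\mu$ is

$$C_\pi=\max_{t,s,a}\frac{d^\pi_t(s,a)}{d^\mu_t(s,a)}\ \ \text{(episodic)},\qquad C_\pi=\max_{s,a}\frac{d^\pi(s,a)}{d^\mu(s,a)}\ \ \text{(discounted)},$$

with $0/0=0$. We write $\mathbb E$ for expectation under $\mu$ and $\hat{\mathbb E}$ for the average over the data.

### 3.2 Bootstrapping with a Class of Heuristics

A *heuristic* is a function $h:\mathcal S\to[0,1]$. Its residual at time $t$ is

$$\mathrm{res}_t(h)=r_t+\gamma h(s_{t+1})-h(s_t).$$

**Assumption 1 (Data).** The learner observes $N$ independent trajectories of an unknown Markov policy $\mu$.

**Assumption 2 (Realizability).** The learner has a finite class $\Pi$ of deterministic Markov policies and a finite class $\mathcal H$ of heuristics, with $V^\pi\in\mathcal H$ for every $\pi\in\Pi$.

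For an integer $d\ge1$, consider all instances that satisfy both assumptions, have $|\Pi||\mathcal H|\le8^d$, and have an optimal policy $\pi^*\in\Pi$ with $C_{\pi^*}\le C$. The *minimax regret* $\mathfrak R$ is the infimum of those $\varepsilon$ for which some learner has regret at most $\varepsilon$, with probability at least $0.9$, on each such instance. The learner may return any randomized Markov policy, inside or outside $\Pi$.

## 4 Prefix Testing (PRET)

### 4.1 Motivation

To check whether $h=V^\pi$, one could test its residual on all transitions with $a_t=\pi(s_t)$. Many of those transitions may start from states that $\pi$ never visits, and their residuals can cancel the ones that matter.

A trajectory that has followed $\pi$ from the start can only reach states that $\pi$ reaches. Such trajectories may be rare, but they cannot cause this cancellation. PRET therefore bootstraps only along them.

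### 4.2 Algorithm

**Step 0: Parameters.** Let $T=H$ in the episodic setting and $T=\lceil\log_2\log N\rceil$ in the discounted setting. For $\delta\in(0,1)$, set

$$L=\log\big(9T|\Pi||\mathcal H|/\delta\big),\qquad \eta=L/N .$$

Choose odd functions $\varphi_t:[-1,1]\to[-1,1]$ as follows.

- *Episodic:* $\varphi_1=\mathrm{sgn}$, and $\varphi_t(x)=x$ for $t\ge2$.
- *Discounted:* $\varphi_t=\Phi'/\Phi'(1)$, with $\Phi'(0)=0$ and

$$\Phi(x)=\exp\big(\Lambda|x|^{1/\theta}\big),\qquad \Lambda=\tfrac14\log(1/\eta).$$

**Step 1: Labeling transitions.** For each $\pi\in\Pi$ and each trajectory, let

$$I_t=\mathbf 1\{a_k=\pi(s_k)\text{ for all }k\le t\},\qquad I_0=1.$$

Label transition $t$ with the bit $b_t=I_t$. The last episodic stage involves no bootstrapping, so there we use $b_H=\mathbf 1\{a_H=\pi(s_H)\}$ instead.

**Step 2: Testing heuristics.** Say that $h$ *passes for* $\pi$ if, for every $g\in\mathcal H$ and $t\le T$, the weight $\omega=b_t\,\varphi_t(g(s_t)-h(s_t))$ satisfies

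$$\hat{\mathbb E}[\omega\,\mathrm{res}_t(h)]\le \mathrm{tol}(\omega):=\min\Big\{\sqrt\eta,\ \tfrac14\hat{\mathbb E}[\omega^2]+\tfrac\eta2\Big\}.$$

**Step 3: Choosing a policy.** Let $\hat J(\pi)$ be the smallest value of $\hat{\mathbb E}[h(s_1)]$ among the heuristics that pass for $\pi$, or $0$ if none passes. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.

## 5 Understanding the Value of Trajectories

We first state the minimax rates and then the two bounds that establish them.

### 5.1 Minimax Regret

**Theorem 1.** *Let $C\ge2$ and $N\ge Cd$. In the episodic setting with $H\ge3$,*

$$2^{-23}\min\Big\{1,C^2(d/N)^{2^{2-H}}\Big\}\le\mathfrak R\le75\min\Big\{1,C^2(d/N)^{2^{2-H}}\Big\}.$$

*In the discounted setting with $\gamma\in[\frac12,1)$,*

$$2^{-25}\Big(\frac{\log C}{\log(N/d)}\Big)^{\theta}\le\mathfrak R\le120\Big(\frac{\log C}{\log(N/d)}\Big)^{\theta}.$$

The proof is in Appendix C. In the episodic setting, each additional stage squares the sample size per unit of $d$, up to the universal constant in the accuracy. In the discounted setting, a small regret $\varepsilon$ takes $d\cdot C^{(\Theta(1)/\varepsilon)^{1/\theta}}$ trajectories, where $1/\theta$ is of order $1/(1-\gamma)$.

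### 5.2 Finite-Sample Analysis of PRET

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $N\ge3$ and $\eta<1$. With probability at least $1-\delta$, for every $\pi\in\Pi$ with $C_\pi<\infty$, both $|\hat J(\pi)-J(\pi)|$ and $J(\pi)-J(\hat\pi)$ are at most*

$$25\,C_\pi^2\,\eta^{2^{2-H}}\quad(\text{episodic, }H\ge3),\qquad 10\bigg(\frac{\log\frac{11C_\pi}{1-\gamma}}{\log(1/\eta)}\bigg)^{\theta}\quad(\text{discounted, }\gamma\ge\tfrac12).$$

The proof is in Appendix A. PRET does not need to know $C_\pi$, and it competes with all covered policies at once.

The function $\Phi$ explains the discounted exponent. A backup shrinks an error by the factor $\gamma$, while unknown propensities cost a square root. The identity $\Phi(\gamma x)=\sqrt{\Phi(x)}$ makes these two effects cancel.

### 5.3 A Lower Bound for Every Learner

In the next theorem, $\gamma=1$ denotes the episodic setting with horizon $H$. For $\gamma<1$, the integer $H$ is a free parameter.

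**Theorem 3.** *Let $H\ge3$, $N\ge d\ge1$, $C>1$ and $\gamma\in(0,1]$. Put*

$$\varepsilon_0=2^{-22}\,\gamma^H\min\Big\{1,\;C(C-1)(d/N)^{2^{2-H}}\Big\}.$$

*There is a family of instances satisfying Assumptions 1 and 2, with common $\mathcal S,\mathcal A,\Pi,\mathcal H$ and $|\mathcal A|=3$, $|\Pi|=2^d$, $|\mathcal H|\le4^d$, such that:*

1. *In every instance, $\Pi$ contains an optimal policy and every $\pi\in\Pi$ has $C_\pi\le C$.*
2. *Every learner has regret at least $\varepsilon_0$, with probability at least $1/4$, on some instance.*
3. *If $d=1$, there is a fixed $\pi\in\Pi$ such that every estimator of $J(\pi)$ errs by at least $\varepsilon_0$, with probability at least $1/4$, on some instance.*

*A common class of at most $4^d$ functions also contains $Q^*$ and all $Q^\pi$, $\pi\in\Pi$, and the learner may be given this class.*

The proof is in Appendix B. The theorem bears on the two ideas behind heuristic blending.

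First, near-expert data do not change the exponent. At $C=1$ the data come from the optimal policy, and behavior cloning has regret $O(d/N)$ (Foster et al., 2024). For every fixed $C>1$, Theorems 2 and 3 give the episodic exponent $2^{2-H}$.

Second, no fixed positive discount restores a polynomial rate. For $C\ge2$ and every $\gamma\in(0,1)$, Appendix C derives the lower bound $2^{-22}\gamma^3(\log C/\log(N/d))^\theta$.

## 6 Varying the Assumptions

This section concerns the episodic setting. The propositions are proved in Appendix D.

**Returns in place of prefixes.** Each test in PRET uses a single stage. Theorem 2 therefore also holds for $N$ independent transitions per stage, provided that they carry the bits $b_t$. Reward information cannot replace these bits, and the behavior policy must be Markov.

**Proposition 4.** *Fix $N$ and either of the following data models.*

1. *The policy $\mu$ is Markov. For each stage the learner sees $N$ transitions. Each comes from a separate independent trajectory and is labeled with all rewards of that trajectory. The learner is also given $V^\mu$.*
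2. *The learner sees $N$ independent trajectories from a mixture of two Markov policies.*

*For every learner there is an instance satisfying Assumption 2, with $H=3$, $|\Pi|=2$, $|\mathcal H|\le4$, $\pi^*\in\Pi$ and $C_{\pi^*}\le12$, on which the regret is at least $1/32$ with probability at least $0.4$.*

HUBL's Monte-Carlo heuristic and its three blending rules are functions of reward sequences, so part 1 covers these labels. Independence matters here: if all transitions of a trajectory are kept, a learner may be able to relink them.

**Logged propensities.** When propensities are recorded, standard truncated importance sampling is only singly exponential. Put $\tau=\varepsilon/(2HC)$ and maximize over $\Pi$ the empirical mean of

$$\Big(\sum_t r_t\Big)\prod_t\frac{\mathbf 1\{a_t=\pi(s_t),\ \mu(a_t|s_t)\ge\tau\}}{\mu(a_t|s_t)}\in[0,\tau^{-H}].$$

Its expectation is at most $J(\pi)$. By Markov's inequality and the bound $B_t\le C_\pi$ in Lemma 7, it is at least $J(\pi)-HC_\pi\tau$. Hoeffding's inequality gives regret $\varepsilon$ from $O(d\,\tau^{-2H}\varepsilon^{-2})$ trajectories.

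**Randomized policies.** A doubly exponential upper bound survives if $\Pi$ contains randomized policies.

**Proposition 5.** *Let Assumption 1 hold. Let $\Pi$ be a finite class of Markov policies, and let $\mathcal H$ be a finite class of functions $\mathcal S\times\mathcal A\to[0,1]$ containing $Q^\pi$ for every $\pi\in\Pi$. If $\eta<1$, a variant of PRET satisfies, with probability at least $1-\delta$,*

$$J(\pi)-J(\hat\pi)\le20\,|\mathcal A|\,C_\pi\,\eta^{2^{-H}}\quad\text{for all }\pi\in\Pi.$$

## 7 Conclusion

Under realizability and single-policy coverage, trajectories of an unknown Markov policy make offline RL learnable regardless of the number of states. For finite classes of deterministic policies we found the minimax regret up to universal constants, and the resulting sample complexity is doubly exponential in the horizon. One bit about each transition's past, per candidate policy, is enough to attain it. Logging propensities removes one of the two exponentials.

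## A Extended Results for Theorem 2

For $\pi\in\Pi$ and $h\in\mathcal H$, write $D_t=V^\pi(s_t)-h(s_t)\in[-1,1]$. Lemma 6 relates $D_t$ to $D_{t+1}$ on labeled transitions. Lemma 7 accounts for the trajectories that leave $\pi$ at time $t$.

### A.1 Technical Lemmas

**Lemma 6.** *With probability at least $1-\delta$, the following hold for all $\pi\in\Pi$, $h\in\mathcal H$ and $t\le T$.*

*(a) $|\hat{\mathbb E}[h(s_1)]-\mathbb E[h(s_1)]|\le\sqrt\eta$, and $V^\pi$ passes for $\pi$.*

*(b) If $h$ passes for $\pi$, then $\mathbb E[b_t\varphi_t(D_t)(D_t-\gamma D_{t+1})]\le5\sqrt\eta$.*

*(c) If $h$ passes for $\pi$ and $\varphi_t(x)=x$, then $\mathbb E[b_tD_t^2]\le16\,\mathbb E[b_tD_{t+1}^2]+18\eta$.*

*Proof.* Fix $(\pi,h,t)$ and put $\omega=b_t\varphi_t(D_t)$, $\xi=\mathrm{res}_t(V^\pi)$ and $Y=\omega(D_t-\gamma D_{t+1})$.

The history up to $a_t$ determines $\omega$. When $\omega\neq0$ we have $a_t=\pi(s_t)$, so $\xi$ has conditional mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\exp(\lambda\omega\xi-\lambda^2\omega^2/8)\le1$ for every real $\lambda$. Apply Markov's inequality to the product over trajectories, with $\lambda=\pm2$ and with $\lambda=\pm4\sqrt\eta$. Since $|\omega|\le1$, outside an event of probability $4e^{-L}$,

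$$|\hat{\mathbb E}[\omega\xi]|\le\mathrm{tol}(\omega).\tag{1}$$

Since $|Y|\le2$, Hoeffding's inequality gives, outside probability $e^{-L}$,

$$\mathbb E[Y]\le\hat{\mathbb E}[Y]+3\sqrt\eta.\tag{2}$$

Every $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ and $\mathbb Ee^{Z}\le e^{2\mathbb EZ}$. Hence, outside probability $2e^{-L}$,

$$\mathbb E[\omega^2]\le2\hat{\mathbb E}[\omega^2]+2\eta,\qquad \hat{\mathbb E}[b_tD_{t+1}^2]\le2\mathbb E[b_tD_{t+1}^2]+\eta.\tag{3}$$

The first claim of (a) fails with probability at most $2e^{-L}$. A union bound makes all these statements hold with probability at least $1-\delta$.

When $V^\pi$ is tested against $g=h$, the weight is $-\omega$. So (1) shows that $V^\pi$ passes, which proves (a).

If $h$ passes, use its test against $g=V^\pi$. Since $\mathrm{res}_t(h)=\xi+D_t-\gamma D_{t+1}$, inequality (1) gives $\hat{\mathbb E}[Y]\le2\,\mathrm{tol}(\omega)$. Together with (2), this proves (b).

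If $\varphi_t(x)=x$, then $Y=\omega^2-\gamma\omega D_{t+1}\ge\frac34\omega^2-b_tD_{t+1}^2$. Because $\hat{\mathbb E}[Y]\le\frac12\hat{\mathbb E}[\omega^2]+\eta$, we get

$$\hat{\mathbb E}[\omega^2]\le4\hat{\mathbb E}[b_tD_{t+1}^2]+4\eta.$$

Applying (3) proves (c). ∎

**Lemma 7.** *Let $\pi$ be deterministic with $C_\pi<\infty$. Put $\mu_\pi(s)=\mu(\pi(s)|s)$ and $B_t=\sum_s d_t^\pi(s)/\mu_\pi(s)$. Every $f:\mathcal S\to[0,\infty)$ satisfies*

$$\big(\mathbb E[I_{t-1}f(s_t)]\big)^2\le B_t\,\mathbb E[I_tf(s_t)^2].$$

*Moreover, $B_t\le C_\pi$ in the episodic setting and $B_t\le C_\pi\gamma^{1-t}/(1-\gamma)$ in the discounted setting.*

*Proof.* Let $\nu(s)=\Pr(I_{t-1}=1,\,s_t=s)$. For a path consistent with $\pi$, the probability under $\mu$ is the probability under $\pi$ times a product of propensities. Thus $\nu\le d_t^\pi$. Since $\mu$ is Markov, $\mathbb E[I_tf(s_t)^2]=\sum_s\nu(s)\mu_\pi(s)f(s)^2$. By Cauchy–Schwarz,

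$$\Big(\sum_s\nu f\Big)^2\le\Big(\sum_s\frac{\nu}{\mu_\pi}\Big)\Big(\sum_s\nu\mu_\pi f^2\Big)\le B_t\,\mathbb E[I_tf(s_t)^2].$$

In the episodic setting, $d_t^\pi(s)\le C_\pi d_t^\mu(s)\mu_\pi(s)$. In the discounted setting, $(1-\gamma)\gamma^{t-1}d_t^\pi(s)\le C_\pi d^\mu(s)\mu_\pi(s)$. In particular, $\mu_\pi>0$ wherever $d_t^\pi>0$. Dividing by $\mu_\pi(s)$ and summing bounds $B_t$. ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 6. Fix $\pi$, write $C=C_\pi$, and let $h$ attain the minimum defining $\hat J(\pi)$. By (a),

$$|\hat J(\pi)-J(\pi)|\le\mathbb E|D_1|+\sqrt\eta,\qquad J(\hat\pi)\ge\hat J(\hat\pi)-\sqrt\eta\ge\hat J(\pi)-\sqrt\eta .$$

Both quantities in the theorem are therefore at most $\mathbb E|D_1|+2\sqrt\eta$.

**Episodic setting.** Let $x_t=\mathbb E[I_{t-1}|D_t|]/(18C)$. Since $D_{H+1}=0$, part (c) gives $\mathbb E[b_HD_H^2]\le18\eta$. Using $\nu\le d_H^\pi$ and concentrability,

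$$\mathbb E[I_{H-1}D_H^2]\le\sum_sd_H^\pi(s)\,(V^\pi-h)(s)^2\le C\,\mathbb E[b_HD_H^2]\le18C\eta.$$

Lemma 7 and part (c) at stage $H-1$ yield

$$(18Cx_{H-1})^2\le C(288C\eta+18\eta)\le324C^2\eta,$$

so $x_{H-1}\le\eta^{1/2}$. For $2\le t\le H-2$, the same two results and $D_{t+1}^2\le|D_{t+1}|$ yield

$$x_t^2\le\frac{C(288Cx_{t+1}+18\eta)}{324C^2}\le\tfrac89x_{t+1}+\tfrac1{18}\eta.\tag{4}$$

As $\eta<1$, backward induction gives $x_t\le\eta^{2^{t-H}}$ for $2\le t\le H-1$.

At stage 1, the policies $\pi$ and $\mu$ have the same state distribution, so $\mu_\pi(s_1)\ge1/C$ almost surely. Part (b) with $\varphi_1=\mathrm{sgn}$ gives

$$\mathbb E|D_1|\le C\,\mathbb E[I_1|D_1|]\le C\big(18Cx_2+5\sqrt\eta\big)\le23C^2\eta^{2^{2-H}},$$

where we used $2^{2-H}\le\frac12$. Adding $2\sqrt\eta$ gives the claim.

**Discounted setting.** Here $\theta\le1$, so $\Phi$ is convex. Also $\Phi(\gamma x)=\sqrt{\Phi(x)}$, because $\gamma^{1/\theta}=\frac12$. Put

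$$B=\frac{C}{1-\gamma},\qquad m_t=\mathbb E[I_{t-1}\Phi(\gamma D_t)].$$

Note that $1/\theta\le1/(1-\gamma)\le B$.

Convexity gives $\Phi(D_t)\le\Phi(\gamma D_{t+1})+\Phi'(D_t)(D_t-\gamma D_{t+1})$. We have $\Phi'(1)=\Lambda e^\Lambda/\theta$ and $\sqrt\eta=e^{-2\Lambda}$. So part (b) implies, for $t\le T$,

$$\mathbb E[I_t\Phi(D_t)]\le m_{t+1}+5\Lambda e^{-\Lambda}/\theta\le m_{t+1}+2B.$$

Apply Lemma 7 to $f=\sqrt{\Phi(V^\pi-h)}$, with $B_t\le2^{t-1}B$, to obtain

$$m_t^2\le2^{t-1}B\,(m_{t+1}+2B).$$

Let $x_t=\max\{1,\,m_t/(2^{t+1}B)\}$. Then $m_{t+1}+2B\le2^{t+3}Bx_{t+1}$, and hence $x_t^2\le x_{t+1}$. Since $x_{T+1}\le e^\Lambda$ and $2^T\ge\log N\ge\Lambda$, we get $x_1\le e$ and $m_1\le11B$.

By Jensen's inequality, $\exp\big(\frac\Lambda2(\mathbb E|D_1|)^{1/\theta}\big)\le m_1$. Therefore

$$\mathbb E|D_1|\le8R,\qquad R:=\Big(\frac{\log(11B)}{\log(1/\eta)}\Big)^\theta .$$

Finally, $\sqrt\eta\le\min\{1,1/\log(1/\eta)\}\le R$, which gives the bound $10R$. ∎

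## B Extended Results for Theorem 3

We build a small model whose states have a visible label and a hidden type. We then hide the types in a large state space.

### B.1 Construction

**Parameters.** Let $\rho=(d/N)^{2^{2-H}}\le1$.

- *Case I ($C\ge32$):* $t_0=1$, $w=\min\{\rho,512/C^2\}$, $u=1$, $y_1=8/C$ and $z_1=Cw/64$. Note that $z_1\le y_1\le\frac14$.
- *Case II ($1<C<32$):* $t_0=2$, $w=\rho$, $\beta=\frac{C-1}{2C}$ and $u=\beta w/32$.

In both cases, for $2\le t\le H$, set

$$y_t=2^{-t-1}w^{2^{t-2}},\qquad z_t=\tfrac12w^{2^{t-2}}.$$

For $t_0\le t<H$ these choices give

$$y_{t+1}=y_tz_t,\qquad 2y_t+z_t\le\tfrac34,\qquad \sum_{k=2}^H2y_k\le\tfrac12,\qquad y_H\le\frac d{16N}.\tag{5}$$

Define

$$\Delta_H=\frac\gamma2,\qquad \Delta_t=\frac{\gamma z_t}{z_t+2y_t}\,\Delta_{t+1}.\tag{6}$$

The model depends on a bit $\sigma\in\{0,1\}$ through $q_t=\frac12-\sigma\Delta_t/\gamma\in[0,\frac12]$.

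**Rewards.** There are two absorbing outcomes, *win* and *lose*, at which $\mu$ plays action 1. In the episodic setting they have one copy per stage, and the only reward is $1$ upon winning. In the discounted setting the reward is $1-\gamma$ at win, $0$ at lose, and $(1-\gamma)/2$ elsewhere. In both settings, at every non-absorbing state,

$$Q(s,a)-\tfrac12=\gamma\,\mathbb E\big[v'-\tfrac12\mid s,a\big],\tag{7}$$

where $v'$ is $1$ after a win, $0$ after a loss, and the value of the next state otherwise.

**The ladder.** The labels are *rungs* $t_0,\dots,H$. On arrival at a rung $t<H$, a type is drawn independently of the past.

| Type | Probability | $\mu$ plays 1 with probability | Effect of action 1 |
|---|---|---|---|
| exit | $1-y_t-z_t$ | $y_t/(1-y_t-z_t)$ | win with probability $q_t$, otherwise lose |
| climb | $y_t+z_t$ | $1$ | win, lose, or move to rung $t+1$, with probabilities proportional to $y_t(1-q_t)$, $y_tq_t$, $z_t$ |

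Otherwise $\mu$ plays action 0, which moves to rung $t+1$ from either type. At rung $H$, action 1 wins with probability $q_H$ and otherwise loses, while action 0 loses. There $\mu$ plays 1 with probability $y_H$ and 0 otherwise.

**The decision.** At rung $t_0$, a third action, *safe*, wins with probability $\frac12-\Delta_{t_0}/(2\gamma)\in[\frac14,\frac12]$ and otherwise loses. At this rung $\mu$ plays safe with probability $\frac12$, whatever the type, and otherwise follows the table. At all other states, safe acts like action 0.

**The start.** In Case I the process starts at rung 1. In Case II it starts at a separate state, where $\mu$ plays 0 with probability $\beta$ and 1 otherwise. Action 0 moves to rung 2. Action 1 moves to rung 2 with probability $u$ and otherwise wins.

**Copies.** Take $d$ copies with bits $\sigma_1,\dots,\sigma_d$, and start in a uniformly random copy. A policy in $\Pi$ chooses, for each copy, either safe or 1 at rung $t_0$. It plays 1 everywhere else.

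### B.2 Technical Lemmas

**Lemma 8.** *For every $\pi\in\Pi$, the function $Q^\pi$ does not depend on types, and $C_\pi\le C$. The policy in $\Pi$ that plays safe exactly in the copies with $\sigma_j=1$ is optimal at every state. At rung $t_0$, playing safe when $\sigma_j=0$, or any other action when $\sigma_j=1$, has $V^*-Q^*\ge\Delta_{t_0}/2$.*

*Proof.* Fix a copy. We show by backward induction that always playing 1 has value $\frac12-\sigma\Delta_t$ at rung $t$. At rung $H$, and for the exit type, this follows from (7) and the definition of $q_t$. For the climb type, (7) and (6) show that the value minus $\frac12$ equals

$$\gamma\,\frac{y_t(\frac12-q_t)-z_t\sigma\Delta_{t+1}}{y_t+z_t}=\sigma\,\frac{y_t\Delta_t-(z_t+2y_t)\Delta_t}{y_t+z_t}=-\sigma\Delta_t .$$

Action 0 at a rung $t<H$ has value $\frac12-\sigma\gamma\Delta_{t+1}\le\frac12-\sigma\Delta_t$, and at rung $H$ it loses. Safe has value $\frac12-\Delta_{t_0}/2$. At the start state of Case II, action 1 is optimal because a win has the largest possible value. This proves the claims about values.

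For coverage, we bound $d_t^\pi/d_t^\mu$ at every time $t$, which also bounds the discounted ratio. Always playing 1 passes rung $t$ with probability $z_t$. By (5), it reaches rung $t$ with probability $u\,y_t/y_{t_0}$.

Let $p_t$ be the probability that $\mu$ reaches rung $t$ and does not play safe there. When following the table, $\mu$ passes rung $t$ with probability $1-2y_t$. So (5) gives $p_t\ge\frac18$ in Case I and $p_t\ge\beta/4$ in Case II.

The type has the same law under both policies. Given that it does not play safe, $\mu$ plays 1 with probability at least $y_t$ at either type. The ratio for action 1 at rung $t$ is therefore at most

$$\frac{u\,y_t/y_{t_0}}{p_t\,y_t}=\frac{u}{p_t\,y_{t_0}}.$$

This is at most $C$ in Case I and at most $1$ in Case II.

It remains to check the other state-action pairs.

- *Case I.* Safe has ratio at most $2$. From time 2 on, each outcome has probability at least $\frac18$ under $\mu$.
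- *Case II.* The start has ratio $1/(1-\beta)\le C$, and safe has ratio at most $u/(\beta/2)\le1$. From time 2 on, win has probability at least $(1-\beta)(1-u)\ge1-2\beta=1/C$ under $\mu$. Lose is reachable only from time 3 on, with ratio at most $u/(\beta/4)\le1$. ∎

**Lemma 9.** *Erase the types from $N$ trajectories of $\mu$. Flipping one bit $\sigma_j$ changes the law of the result by at most $1/16$ in total variation.*

*Proof.* Types are drawn afresh at each rung, so the process of labels, actions and rewards is Markov. Average the table over the two types.

- Action 1 followed by a win has probability $y_tq_t+y_t(1-q_t)=y_t$.
- Action 1 followed by a loss also has probability $y_t$.
- Action 1 followed by the next rung has probability $z_t$.
- Action 0 has the remaining probability.

None of these depends on $\sigma_j$, and neither do safe and the start. The two processes can thus be coupled until action 1 is played at rung $H$ of copy $j$. By (5), this occurs somewhere in the data with probability at most $Ny_H/d\le1/16$. ∎

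To hide the types, replace each label $\ell$ that has two types by the states $(\ell,i)$, $i\in\{1,\dots,2n\}$. A *coloring* assigns $n$ indices to each type, separately for each label. A state behaves according to its type. Whenever the small model enters a type, the large model enters a uniformly random index of that type.

This expansion preserves optimal values. It also preserves the values and concentrability of policies that depend only on labels, and it keeps a Markov behavior policy Markov.

**Lemma 10.** *Consider a random record of at most $K$ visits to two-type labels. Draw a uniformly random coloring and replace each type by an index as above. The resulting law is within $K^2/n$ in total variation of the ideal law, in which the indices are uniform on $\{1,\dots,2n\}$ and independent of everything else.*

*Proof.* Condition on the record, including its types. Under either law, two visits to the same label share an index with probability at most $1/n$. So some such collision occurs with probability at most $K^2/(2n)$. Both laws are invariant under permutations of the indices within each label. Conditioned on no collision, both are therefore uniform over collision-free assignments. ∎

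### B.3 Proof of Theorem 3

Let $K=NH+1$ and $n=32K^2$. The family consists of the expansions for all bit vectors and all colorings. By Lemma 8, $Q^\pi$ and $V^\pi$ are determined by $\pi$ and the bit vector. Hence classes of at most $4^d$ functions contain them all, and part 1 holds.

Let $\Gamma=\gamma^{t_0-1}u\,\Delta_{t_0}$. For $t\ge2$ we have $2y_t/z_t=2^{1-t}$, so (6) gives $\Delta_2\ge\gamma^{H-1}/(2e)\ge\gamma^{H-1}/6$. In Case I,

$$\Gamma\ge\frac{\gamma z_1}{3y_1}\Delta_2\ge\gamma^H\,\frac{\min\{C^2\rho,512\}}{9216}.\tag{8}$$

In Case II, $\Gamma\ge\gamma^H(C-1)\rho/(384C)\ge2^{-19}\gamma^HC(C-1)\rho$. In both cases $\Gamma\ge8\varepsilon_0$.

Fix a learner with output $\hat\pi$. Draw a uniform copy $j$, a fresh state at rung $t_0$ of that copy from the arrival law, and an action from $\hat\pi$. Call the action *wrong* if it is safe and $\sigma_j=0$, or if it is not safe and $\sigma_j=1$. Let $F$ be the probability of a wrong action, given the instance and $\hat\pi$.

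Within each copy, every policy reaches rung $t_0$ with probability at least $u$, and the arrival law does not depend on the policy. The performance difference identity and Lemma 8 give

$$J(\pi^*)-J(\hat\pi)=\mathbb E^{\hat\pi}\sum_t\gamma^{t-1}\big(V^*(s_t)-Q^*(s_t,a_t)\big)\ge\frac\Gamma2F .$$

Following Assouad's method, draw the bits and the coloring uniformly. Under the ideal law, the fresh state carries no information about the bits. By Lemma 9, the action is then wrong with probability at least $\frac12(1-\frac1{16})=\frac{15}{32}$. Applying Lemma 10 to the data together with the fresh state gives $\mathbb E[F]\ge\frac7{16}$ under the true law.

Some fixed instance thus has $\mathbb E[F]\ge\frac7{16}$. Since $F\le1$, it follows that $\Pr(F\ge\frac14)\ge\frac14$. On that event the regret is at least $\Gamma/8\ge\varepsilon_0$, which proves part 2.

For part 3, let $d=1$ and let $\pi$ always play 1. Its values under $\sigma=0$ and $\sigma=1$ differ by exactly $\Gamma$, so an estimate with error below $\Gamma/2$ identifies $\sigma$. By Lemmas 9 and 10, every guess of $\sigma$ is wrong with probability at least $\frac7{16}$ on some instance. ∎

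For the example in Section 1, take $\gamma=d=1$, $C=32$ and $N\le2^{2^{H-2}}$. Then $\rho\ge\frac12$, and (8) gives $\Gamma/8\ge1/144$.

## C Proof of Theorem 1

**Lower bounds.** The episodic bound follows from Theorem 3 and $C(C-1)\ge C^2/2$.

For any $\gamma\in(0,1)$, put $k=\log(N/d)/\log C\ge1$ and take the least $H\ge3$ with $2^{H-2}\ge k$. Then $(d/N)^{2^{2-H}}\ge1/C$, so the minimum in $\varepsilon_0$ equals $1$. Also $2^H\le8k$, so

$$\gamma^H=2^{-\theta H}\ge(8k)^{-\theta}=\gamma^3k^{-\theta}.$$

Thus $\mathfrak R\ge2^{-22}\gamma^3k^{-\theta}$, which is at least $2^{-25}k^{-\theta}$ when $\gamma\ge\frac12$.

**Upper bounds.** Apply Theorem 2 with $\delta=0.1$, so that $L\le\log(90T)+d\log8$.

In the episodic setting, $L\le3Hd$ and $(3H)^{2^{2-H}}\le3$ for $H\ge3$. The regret is therefore at most $75C^2(d/N)^{2^{2-H}}$. If $\eta\ge1$, this quantity exceeds $1$ and the bound is trivial. The regret is also always at most $1$.

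In the discounted setting, put $x=N/d$. If $x<256$, the claimed bound is at least $120/8>1$. Otherwise $\log T\le\log N\le d+\log x$ gives

$$L\le d(8+\log x)\le d\sqrt x,$$

so $\log(1/\eta)\ge\frac12\log x$. Let $m=1/(1-\gamma)\ge2$. Then $11Cm\le C^{3m}$ and $\theta\le2/m$. The regret is therefore at most

$$10\,(6m)^{2/m}\Big(\frac{\log C}{\log x}\Big)^\theta\le120\Big(\frac{\log C}{\log x}\Big)^\theta.\qquad∎$$

## D Extended Results for Section 6

### D.1 Proof of Proposition 4

We adapt the over-coverage construction of Foster et al. (2022). Let $p=\frac34$ in part 1 and $p=\frac12$ in part 2. There are two models, indexed by $\sigma\in\{0,1\}$. To *stop* is to enter a zero-reward absorbing state, where all behavior policies play 1.

- *Stage 1* has one state. Action 0 pays $1-(1-p)/4$ and stops. Actions 1 and 2 lead to a label $Z$ with types $G$ and $U$. Action 1 gives type $G$, and action 2 gives each type with probability $\frac12$.
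- *At $Z$*, action 0 stops. If $\sigma=0$, action 1 takes type $G$ to the state *good* and type $U$ to the state *unknown*. If $\sigma=1$, it takes either type to good with probability $p$ and to unknown otherwise.
- *At good*, action 1 pays $1$ and action 0 pays $0$.
- *At unknown*, action 1 pays $1-\sigma$ and action 0 pays a Bernoulli$(\frac12)$ reward.

All other rewards are zero, and action 2 acts like action 0 after stage 1. The two policies in $\Pi$ play 0 or 1 at stage 1 and play 1 afterwards. Their values do not depend on types, so $|\mathcal H|\le4$.

Entering $Z$ has optimal value $1$ if $\sigma=0$ and $1-(1-p)/2$ if $\sigma=1$. Hence always playing 1 is optimal in the first model, and stopping at once is optimal in the second. The wrong choice between entering and stopping costs at least $(1-p)/4\ge\frac1{16}$.

The behavior is uniform over the three actions at stage 1, uniform over $\{0,1\}$ at good, and plays 0 at unknown.

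In part 1 it plays 1 at $Z$. In both models, a transition from $Z$ then reaches good with probability $\frac34$. The final reward is Bernoulli$(\frac12)$ from either successor, so $V^\mu$ is the same in both models and does not depend on types. With types erased, each reward-labeled transition has the same law in both models.

In part 2 it plays 1 at $Z$ if its first action was 2, and plays 0 there otherwise. This is a mixture of two Markov policies with weights $\frac13$ and $\frac23$. In both models, continuing from $Z$ reaches good with probability $\frac12$. With types erased, trajectories have the same law.

In either part, every state-action pair that the optimal policy visits has behavior probability at least $\frac1{12}$. So $C_{\pi^*}\le12$.

Expand $Z$ with $n$ large enough that the error in Lemma 10 is at most $0.1$. Under the ideal law, the learner's output has the same distribution in both models. For one of them, it therefore puts mass at least $\frac12$ on the wrong choice with probability at least $\frac12$. For some coloring, the true probability is at least $0.4$. On this event the regret is at least $\frac1{32}$. ∎

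### D.2 Proof of Proposition 5

For each $\pi$, attach an independent draw $a'_t\sim\pi(\cdot|s_t)$ to every logged state, and treat $(s_t,a_t')$ as the state. In this augmented MDP, $\mu$ is Markov, $\pi$ is the deterministic policy that plays $a'_t$, and its value function is $Q^\pi$.

Run PRET with $b_t=I_t$ and $\varphi_t(x)=x$ at every stage. Lemma 6 treats each $\pi$ separately, so it still holds. If $C_\pi<\infty$, the first inequality of Lemma 7 holds with

$$B_t=\sum_{s,a}\frac{d_t^\pi(s,a)}{\mu(a|s)}\le|\mathcal A|\,C_\pi=:B.$$

Thus $x_t=\mathbb E[I_{t-1}|D_t|]/(18B)$ satisfies $x_t^2\le\frac89x_{t+1}+\frac1{18}\eta$ for all $1\le t\le H$, as in (4), with $x_{H+1}=0$. Induction gives $x_1\le\eta^{2^{-H}}$. As in Appendix A.2,

$$J(\pi)-J(\hat\pi)\le18B\eta^{2^{-H}}+2\sqrt\eta\le20B\eta^{2^{-H}}.\qquad∎$$

## E Limitations and Future Work

The results are worst-case and statistical. PRET enumerates $\Pi\times\mathcal H\times\mathcal H$, and we have not run experiments.

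The hard instances have $O(dH^3N^2)$ states. Some growth with $N$ is unavoidable, because small tabular problems are learnable at a polynomial rate. The instances also have extremely small propensities, and they cover the policies in $\Pi$ rather than all policies of the MDP. Our lower bound therefore does not apply under all-policy concentrability.

We have not determined the sharp dependence on $C-1$ as $C\to1$, a matching upper bound for $\gamma<\frac12$, or the exact exponent for randomized policies. It would also be useful to know how much partial information about the propensities is enough to remove the second exponential.
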